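\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,geometry,natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Pb}{\mathsf{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks

\begin{document}
\title{Least favourable distributions for testing the\\ multivariate allometric regression model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract}\\
The multivariate allometric regression model states that $q$ explanatory variables move the mean of $p$ responses only along the first principal eigenvector of the error covariance matrix.
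Existing tests of this hypothesis are justified when the dimension is fixed and the eigenvector is well identified.
This paper studies the worst-case null distributions of two likelihood ratio statistics without these assumptions.
For the statistic that ignores the order of the eigenvalues, a Wilks' lambda distribution is shown to be least favourable as the sample size $n$ grows, uniformly over all $p$ and $q$ with $p+q<n$.
This is the whole range in which the statistic exists, and no condition is placed on the eigenvalue gap or on the strength of the regression.
For the statistic that imposes the order, the least favourable limit in fixed dimension is identified, and it shows that the usual chi-squared test does not control its size.
Non-asymptotic bounds are obtained for both statistics from Gromov's waist inequality.
They give tests of guaranteed level for every $n$, and the exact least favourable distributions when $p=2$.
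\vspace{3mm}\\
{\bf Keywords}:
envelope model, high-dimensional asymptotics, likelihood ratio test, waist inequality, weak identifiability, Wilks' lambda.
\vspace{3mm}\\
{\bf Mathematics Subject Classification}: 62H15, 62H10, 62H25, 62J05

\section{Introduction}\label{sec:1}

Multivariate regression is often combined with a structural assumption that reduces the number of parameters.
In allometry, a standard assumption is that covariates such as age and sex affect the measurements only through size, which is identified with the first principal component.
This is the multivariate allometric regression model of \cite{TI06}.
\cite{TM25} studied its estimation when the eigenvalue gap is small and when the number of responses is large.
Their estimators rely on the model being true, so a test of the model that can be trusted in such regimes is needed.
We consider likelihood ratio tests, bound their null distributions in finite samples, determine their worst-case limits, and propose a test based on these results.

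Let
\begin{equation}\label{model}
Y = 1_n\mu' + XB + E ,
\end{equation}
where $Y$ is $n\times p$, the non-random $n\times q$ matrix $X$ has rank $q$ and satisfies $X'1_n=0$, and the rows of $E$ are independent $\cN_p(0,\Sigma)$ vectors.
Let $\lambda_1\ge\cdots\ge\lambda_p>0$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $\gamma_1,\dots,\gamma_p$.
The allometric hypothesis is
\[
\cH_O:\quad \lambda_1>\lambda_2 \ \mbox{ and } \ B=\alpha\gamma_1' \ \mbox{ for some } \alpha\in\mathbb{R}^q .
\]
If the order of the eigenvalues is dropped, it becomes
\[
\cH_U:\quad B=\alpha\gamma' \ \mbox{ for some } \alpha\in\mathbb{R}^q \mbox{ and some unit eigenvector $\gamma$ of } \Sigma ,
\]
which is the response envelope model of dimension one \citep{CLC10}.
Denote by $nL_O$ and $nL_U$ minus twice the log likelihood ratios of these hypotheses against \eqref{model}.
Either statistic can be used to test $\cH_O$.
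At a fixed point of $\cH_O$ with $\alpha\neq0$, they coincide with probability tending to one.

\cite{BFN99} gave a Wald-type test of the related two-sample allometric extension model, and \cite{TM23} treated that model in high dimension under strongly spiked eigenvalues.
For the regression model, \cite{TI06} proposed a bootstrap method, and \cite{S17} developed likelihood ratio and score tests with random explanatory variables.
Most recently, \cite{TM26} proposed a test based on the angle between the regression direction and the first principal eigenvector.
Its level is established for fixed $p$, $q$, $\Sigma$ and $\alpha\ne0$, and its simulated error rates depart from the nominal level when $\lambda_1-\lambda_2$ is small.

When the direction is specified by the null hypothesis, \cite{PRV20} showed that some tests for a principal eigenvector remain valid under weak identifiability while others do not.
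Here the direction is a nuisance parameter, and the null set has singular points.
At such points a chi-squared approximation need not be conservative \citep{D09}.
\cite{AM16} gave general bounds in terms of the curvature of the null set, but this curvature is unbounded in our problem.
The closest precedents for our results concern rank hypotheses, for which \cite{S84} and \cite{GKMC12} showed that the strongly identified case is least favourable.
Their statistics are functions of the eigenvalues of one random matrix.
The hypothesis $\cH_O$ ties the mean to the covariance matrix, and its statistics involve a non-convex minimization over the direction.

Our main result is the following.
Write $\Lambda_{k,q,r}=|W|/|W+H|$ for Wilks' lambda, where $H\sim\cW_k(q,I)$ and $W\sim\cW_k(r,I)$ are independent Wishart matrices.
Theorem~\ref{thm:main} states that
\begin{equation}\label{mainres}
\lim_{n\to\infty}\ \max_{p\ge2,\ q\ge1,\ p+q<n}\ \sup_{t}\
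\Bigl|\, \sup_{\cH_O}\Pb(L_U>t)-\Pb(-\log\Lambda_{p-1,\,q,\,n-q-2}>t)\Bigr| = 0 .
\end{equation}
Thus a classical critical value gives asymptotically exact size, however small $\lambda_1-\lambda_2$ and $\|X\alpha\|$ are, and however close $p+q$ is to $n$.

Section~\ref{sec:2} describes the statistics.
Section~\ref{sec:3} gives non-asymptotic lower and upper bounds for their worst-case tails, which coincide when $p=2$.
The upper bound uses the waist inequality of \cite{G03}, in the form for odd maps proved by \cite{AK20}.
Section~\ref{sec:4} treats fixed dimension and shows that the chi-squared test based on $L_O$ is invalid.
Section~\ref{sec:5} proves \eqref{mainres}, and Section~\ref{sec:6} combines the two statistics into a test that is consistent and has the local power of the classical test.

\section{Likelihood ratio statistics}\label{sec:2}

Throughout the paper, assume that $p\ge2$, $q\ge1$ and $p+q<n$, and put
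\[
k=p-1,\qquad m=n-1-q,\qquad \nu=qk .
\]
Let $Z=(X'X)^{-1/2}X'Y$.
The total and residual sum-of-squares matrices are $S_T=Y'(I_n-n^{-1}1_n1_n')Y$ and $S_E=S_T-Z'Z$.
For positive-definite matrices of the same size, including positive scalars, define
\[
J(A,\Omega)=\tr(\Omega^{-1}A-I)-\log|\Omega^{-1}A| \ \ge 0 .
\]
We use the parameters $M=(X'X)^{1/2}B$ and $\Psi=n\Sigma$, in which both hypotheses keep their form.
After maximizing the likelihood over $\mu$, we have, for $\bullet\in\{O,U\}$,
\begin{equation}\label{LR}
L_\bullet=\inf_{(M,\Psi)\in\cH_\bullet}\cD(M,\Psi),\qquad
\cD(M,\Psi)=J(S_E,\Psi)+\tr\{\Psi^{-1}(Z-M)'(Z-M)\}.
\end{equation}
Let $(\gamma,\Gamma_0)$ be an orthogonal matrix.
If the direction in $\cH_U$ is fixed at $\gamma$, then $Y\gamma$ is regressed on $X$, while $Y\Gamma_0$ is independent of $Y\gamma$ and has constant mean.
Since $|\Gamma_0'S_T\Gamma_0|=|S_T|\,\gamma'S_T^{-1}\gamma$, this gives the known formula \citep{CLC10}
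\begin{equation}\label{LU}
L_U=\log\frac{|S_T|}{|S_E|}+\min_{\|\gamma\|=1}\log\{(\gamma'S_E\gamma)(\gamma'S_T^{-1}\gamma)\}.
\end{equation}

\begin{remark}
By the inequality of arithmetic and geometric means, the minimum in \eqref{LU} equals $2\log\min_{l>0}\lambda_{\min}\{(S_E/l+lS_T^{-1})/2\}$.
Hence $L_U$ is computed by a one-dimensional search.
\end{remark}

\begin{remark}
Substituting the true $\gamma_1$ in \eqref{LU} bounds $L_U$ by a variable distributed as $-\log\Lambda_{k,q+1,m-1}$.
This bound has $k$ more degrees of freedom than the law in \eqref{mainres}.
For fixed $q$ and $1\ll p\ll n$, it shifts the critical value of $nL_U$ by about $p$, whereas the reference law has a spread of order $\sqrt p$.
\end{remark}

\section{Non-asymptotic bounds for the null distributions}\label{sec:3}

Let $W_0\sim\chi^2_m$, $W\sim\cW_k(m-1,I)$ and $H\sim\cW_k(q,I)$ be independent.
Let $\cC_U$ be the set of pairs $(\omega,\Omega)$ of a positive scalar and a $k\times k$ positive-definite matrix, and let $\cC_O$ be its subset where $\omega\ge\lambda_{\max}(\Omega)$.
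Define
\begin{align}
R_\bullet&=\inf_{(\omega,\Omega)\in\cC_\bullet}\{J(W_0,\omega)+J(W,\Omega)+\tr(\Omega^{-1}H)\},\label{R}\\
\bar R_\bullet&=\inf_{(\omega,\Omega)\in\cC_\bullet}\{J(W_0,\omega)+J(W,\Omega)+\tr(H)/\lambda_{\min}(\Omega)\}.\label{Rbar}
\end{align}
Their distributions depend only on $(n,p,q)$.
We have
\[
J(W,\Omega)+\tr(\Omega^{-1}H)=\log(|W+H|/|W|)+J(W+H,\Omega).
\]
By von Neumann's trace inequality, $\Omega$ in \eqref{R} may be taken to commute with $W+H$.
Hence, if $l_1,\dots,l_k$ are the eigenvalues of $W+H$, then
\begin{equation}\label{Rexp}
R_U=-\log\Lambda_{k,q,m-1},\qquad
R_O=R_U+\min_{\omega>0}\Bigl\{J(W_0,\omega)+\sum_{j=1}^kJ(l_j,\min\{l_j,\omega\})\Bigr\}.
\end{equation}
Similarly, the optimal $\Omega$ in \eqref{Rbar} clips the eigenvalues of $W$ to an interval, so all four variables are easy to simulate.

We need two lemmas.
The first is Theorem 4.2 of \cite{AK20}, applied to the standard Gaussian measure.

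\begin{lemma}\label{lem:waist}
Let $1\le\nu\le r$, let $\Phi:\mathbb{R}^r\to\mathbb{R}^\nu$ be continuous with $\Phi(-g)=-\Phi(g)$, and let $G\sim\cN_r(0,I)$.
Then, for all $t>0$,
\[
\Pb\bigl(\mathrm{dist}(G,\Phi^{-1}(0))^2<t\bigr)\ge\Pb(\chi^2_\nu<t).
\]
\end{lemma}

The second lemma finds the zero set of an odd map inside each hypothesis.
Suppose that $\cH_O$ holds.
The statistics are orthogonally invariant, so we may assume that $\gamma_1$ is the first coordinate vector and that $\Sigma=\diag(\lambda_1,\Sigma_0)$.
Write
\[
Z=(r,A),\qquad
S_E=\begin{pmatrix}\sigma^2&\sigma b'\\ \sigma b& bb'+V\end{pmatrix},\qquad
C=\begin{pmatrix}A\\ b'\end{pmatrix},
\]
where $r\in\mathbb{R}^q$ and $\sigma>0$ are functions of $Y\gamma_1$, and $r\ne0$ almost surely.
Given $Y\gamma_1$, the $q+1$ rows of $C$ are independent $\cN_k(0,\Sigma_0)$ vectors, and $V\sim\cW_k(m-1,\Sigma_0)$ is independent of $C$; see \cite{A03}.
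Also, $\sigma^2/\lambda_1\sim\chi^2_m$.

\begin{lemma}\label{lem:odd}
Fix $r\neq0$, $\sigma>0$ and $(\omega,\Omega)\in\cC_U$.
If $\bullet=O$, assume also that $\omega>\lambda_{\max}(\Omega)$.
Then there is a continuous odd map $\Phi:\mathbb{R}^{(q+1)\times k}\to\mathbb{R}^\nu$, depending only on $(r,\sigma,\omega,\Omega)$, such that every $C_*\in\Phi^{-1}(0)$ satisfies
\begin{equation}\label{slice}
L_\bullet\le J(\sigma^2,\omega)+J(V,\Omega)+\tr\{\Omega^{-1}(C-C_*)'(C-C_*)\}.
\end{equation}
\end{lemma}

\begin{proof}
For $C_*$ with blocks $A_*$ and $b_*'$, put
\[
M_*=(r,A_*),\qquad
\Psi_*=\omega\begin{pmatrix}1\\ b_*/\sigma\end{pmatrix}\begin{pmatrix}1\\ b_*/\sigma\end{pmatrix}'+\diag(0,\Omega).
\]
With $T=(-b_*/\sigma,I_k)$, we have $|\Psi_*|=\omega|\Omega|$, $\Psi_*^{-1}=\diag(1/\omega,0)+T'\Omega^{-1}T$, and $TS_ET'=V+(b-b_*)(b-b_*)'$.
It follows that $\cD(M_*,\Psi_*)$ equals the right-hand side of \eqref{slice}.
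It remains to find $\Phi$ such that $\Phi(C_*)=0$ implies $(M_*,\Psi_*)\in\cH_\bullet$.

First, let $\bullet=U$.
Put $\xi=A_*'r/\|r\|^2$, and let the columns of $r_\perp$ form a basis of the orthogonal complement of $r$.
Define
\[
\Phi(C_*)=\bigl(r_\perp'A_*,\ \ \omega(1+b_*'\xi/\sigma)(b_*/\sigma-\xi)+\Omega\xi\bigr).
\]
This is an odd polynomial map with $(q-1)k+k=\nu$ components.
If its first part vanishes, then $M_*=r(1,\xi')$.
Its second part equals $(-\xi,I_k)\Psi_*(1,\xi')'$, which vanishes exactly when $(1,\xi')'$ is an eigenvector of $\Psi_*$.

Next, let $\bullet=O$.
The largest eigenvalue $l$ of $\Psi_*$ is at least the diagonal entry $\omega$.
The second largest is at most $\lambda_{\max}(\Omega)<\omega$, since $\Psi_*$ is a rank-one perturbation of $\diag(0,\Omega)$.
Thus $l$ is simple.
Its eigenvector is proportional to $\{lI-\diag(0,\Omega)\}^{-1}(1,b_*'/\sigma)'$, and hence to $(1,\xi')'$ with
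\[
\xi=l(lI-\Omega)^{-1}b_*/\sigma .
\]
As $l$ is a continuous even function of $b_*$, the map $\Phi(C_*)=A_*-r\xi'$ has the required properties.
\end{proof}

\begin{theorem}\label{thm:finite}
For every $(n,p,q)$, every design $X$, every $t$, and $\bullet\in\{O,U\}$, it holds that
\begin{equation}\label{sandwich}
\Pb(R_\bullet>t)\ \le\ \sup_{\cH_O}\Pb(L_\bullet>t)\ \le\ \Pb(\bar R_\bullet>t).
\end{equation}
\end{theorem}

\begin{proof}
First, we prove the upper bound.
Put $W_0=\sigma^2/\lambda_1$, $W=\Sigma_0^{-1/2}V\Sigma_0^{-1/2}$ and $G=C\Sigma_0^{-1/2}$.
Condition on $(Y\gamma_1,V)$, so that $G$ is standard Gaussian, and fix $(\omega,\Omega)\in\cC_\bullet$.
Lemma~\ref{lem:odd} applies to the pair $(\lambda_1\omega,\Sigma_0^{1/2}\Omega\Sigma_0^{1/2})$, because for $\bullet=O$ we have
\[
\lambda_1\omega>\lambda_2\lambda_{\max}(\Omega)\ge\lambda_{\max}(\Sigma_0^{1/2}\Omega\Sigma_0^{1/2}).
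\]
If $\mathcal{Z}$ is the zero set of the odd map $g\mapsto\Phi(g\Sigma_0^{1/2})$, then \eqref{slice} gives
\[
L_\bullet\le J(W_0,\omega)+J(W,\Omega)+\mathrm{dist}(G,\mathcal{Z})^2/\lambda_{\min}(\Omega).
\]
Let $F_\nu$ be the distribution function of $\chi^2_\nu$.
By Lemma~\ref{lem:waist},
\[
\Pb(L_\bullet<t\mid Y\gamma_1,V)\ge F_\nu\bigl(\lambda_{\min}(\Omega)\{t-J(W_0,\omega)-J(W,\Omega)\}\bigr).
\]
Since $\tr(H)\sim\chi^2_\nu$, the supremum of the right-hand side over $\cC_\bullet$ is $\Pb(\bar R_\bullet<t\mid W_0,W)$.
Taking expectations shows that $L_\bullet$ is stochastically at most $\bar R_\bullet$.

Next, we prove the lower bound.
For $j=1,2,\dots$, let $\Sigma_j=\diag(1+1/j,1,\dots,1)$, and let the mean of $Z$ be $j$ times the matrix $E_{11}$ whose only nonzero entry is a one in position $(1,1)$.
These parameters belong to $\cH_O$.
Realize the data as $Z_j=jE_{11}+Z_0\Sigma_j^{1/2}$ and $S_{E,j}=\Sigma_j^{1/2}S\Sigma_j^{1/2}$, where $Z_0$ is standard Gaussian and $S\sim\cW_p(m,I)$ is independent of $Z_0$.

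Fix $(Z_0,S)$ and suppose that $\liminf_jL_\bullet$ is finite.
Along a subsequence, choose $(M_j,\Psi_j)\in\cH_\bullet$ whose values of $\cD$ tend to this lower limit, and let $\Pi_j$ be the projection onto the orthogonal complement of the corresponding direction.
Since $J(S_{E,j},\Psi_j)$ is bounded, we may assume that $\Psi_j$ converges to a positive-definite matrix $\Psi$.
Then $Z_j-M_j$ is bounded, and so is $Z_j\Pi_j=(Z_j-M_j)\Pi_j$.
This forces $\Pi_j\to\diag(0,I_k)$.
As $\Pi_j$ commutes with $\Psi_j$, we obtain $\Psi=\diag(\omega,\Omega)$ with $(\omega,\Omega)\in\cC_\bullet$.

The matrix $\Psi_j^{-1}-\Pi_j\Psi_j^{-1}\Pi_j$ is nonnegative definite.
Using this in \eqref{LR} and discarding the first row of $Z_j$, we get
\[
\liminf_jL_\bullet\ge J(S,\Psi)+\tr(\Omega^{-1}Z_{00}'Z_{00}),
\]
where $Z_{00}$ is $Z_0$ without its first row and column.
Decompose $S$ into $(\sigma,b,V)$ in the same way as $S_E$.
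The right-hand side is then
\[
J(\sigma^2,\omega)+J(V,\Omega)+\tr\{\Omega^{-1}(bb'+Z_{00}'Z_{00})\}.
\]
The triple $(\sigma^2,V,bb'+Z_{00}'Z_{00})$ is distributed as $(W_0,W,H)$.
Thus $\liminf_jL_\bullet$ is at least a copy of $R_\bullet$, and Fatou's lemma completes the proof.
\end{proof}

\begin{remark}\label{rem:cond}
For $\bullet=U$, the variable $\bar R_U$ does not depend on $W_0$.
The proof therefore shows that the upper bound holds conditionally on any value of $Y\gamma_1$ with $r\ne0$ and $\sigma>0$.
In particular, it holds for a design that is a function of $Y\gamma_1$.
\end{remark}

When $k=1$, \eqref{R} and \eqref{Rbar} are identical.
This settles the bivariate case for every sample size.

\begin{corollary}\label{cor:p2}
If $p=2$, then $\sup_{\cH_O}\Pb(L_\bullet>t)=\Pb(R_\bullet>t)$ for all $t$ and $\bullet\in\{O,U\}$.
In particular, the test that refers $(n-q-2)(e^{L_U}-1)/q$ to the $F_{q,n-q-2}$ distribution has exactly its nominal size.
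\end{corollary}

\section{Size under weak identifiability regimes}\label{sec:4}

In this section, $p$ and $q$ are fixed.
Since we take the supremum over $\cH_O$ for each $n$, all rates of decay of $\lambda_1-\lambda_2$ and of $\alpha$ are covered.

Let $g_1,\dots,g_k$ be the eigenvalues of a $k\times k$ symmetric matrix whose entries on and above the diagonal are independent centered normal variables, with variance $2$ on the diagonal and $1$ above it.
Let $g_0\sim\cN(0,2)$ be independent of them, and put
\[
\bar\chi^2=\frac12\min_{x\in\mathbb{R}}\Bigl\{(g_0-x)^2+\sum_{j=1}^k(g_j-x)_+^2\Bigr\}.
\]
Let $T_U\sim\chi^2_\nu$ be independent of $\bar\chi^2$, and let $T_O=T_U+\bar\chi^2$.

\begin{theorem}\label{thm:fixed}
As $n\to\infty$ with $p$ and $q$ fixed, both $nR_\bullet$ and $n\bar R_\bullet$ converge in distribution to $T_\bullet$, and
\[
\sup_t\Bigl|\,\sup_{\cH_O}\Pb(nL_\bullet>t)-\Pb(T_\bullet>t)\Bigr|\to0,\qquad \bullet\in\{O,U\}.
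\]
\end{theorem}

\begin{proof}
We have $nR_U=\tr(H)+o_P(1)$.
By the central limit theorem, $n^{-1/2}(W_0-n,l_1-n,\dots,l_k-n)$ converges in distribution to $(g_0,\dots,g_k)$, and it is asymptotically independent of $H$.
The minimizer in \eqref{Rexp} lies between the smallest and the largest of $W_0,l_1,\dots,l_k$.
Moreover, $nJ(n+\sqrt n\,g,n+\sqrt n\,x)\to(g-x)^2/2$ uniformly on bounded sets.
Hence $nR_\bullet$ converges in distribution to $T_\bullet$.

The minimizing matrix in \eqref{R} satisfies $\Omega/n\to I$ in probability.
Substituting the minimizing pair in \eqref{Rbar} gives $0\le n(\bar R_\bullet-R_\bullet)=o_P(1)$.
The laws of $T_O$ and $T_U$ are continuous, so the last assertion follows from \eqref{sandwich}.
\end{proof}

We see that the test which refers $nL_O$ to $\chi^2_\nu$ is invalid.
For $p=2$, the law of $T_O$ is the equal mixture of $\chi^2_q$ and $\chi^2_{q+1}$, so with $q=1$ a nominal $5\%$ test has limiting size $9.8\%$.
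In general, $\bar\chi^2\ge(\max_{j\ge1}g_j-g_0)_+^2/4=k\{1+o_P(1)\}$ as $k\to\infty$.
Thus, for fixed $q$, the limiting size tends to one as $p$ increases.

\begin{remark}
This failure occurs in the weak identifiability regimes of \cite{TM25}.
Let $n^{-1}X'X$ have a positive-definite limit, let $\alpha\ne0$ be fixed, and let $\Sigma=I+n^{-\eta}\gamma_1\gamma_1'$ with $\eta>1/2$.
At $(\alpha\gamma_1',I)$, the tangent cone of $\cH_O$ is the product of the tangent space of the rank-one matrices and the cone of symmetric matrices that have $\gamma_1$ as a leading eigenvector.
Chernoff's theorem \citep[see][]{D09} then gives the limit $T_O$ for $nL_O$.
\end{remark}

\section{Size under large $p$, large $n$ regimes}\label{sec:5}

The two bounds in \eqref{sandwich} separate when $p$ is large.
The following theorem shows that, for $L_U$, the lower bound is asymptotically the correct one in every dimension.

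\begin{theorem}\label{thm:main}
There is a sequence $\varepsilon_n\to0$, depending only on $n$, such that
\[
\Pb(-\log\Lambda_{k,q,m-1}>t)\le\sup_{\cH_O}\Pb(L_U>t)\le\Pb(-\log\Lambda_{k,q,m-1}>t)+\varepsilon_n
\]
for all $p\ge2$ and $q\ge1$ with $p+q<n$, all designs $X$, and all $t$.
\end{theorem}

The proof first reduces the problem to one explanatory variable.
It then evaluates \eqref{LU} at a direction built from a resolvent at a complex point.
This direction need not be close to $\gamma_1$, which is why no identifiability condition appears.

Put $N=n-1$.
In this section, we project the columns of $Y$ and $X$ onto $1_n^\perp$ and identify this space with $\mathbb{R}^N$.
Let $\cX$ be the column space of $X$.
We write $P_{\cX}$ for the projection onto $\cX$, and $P^\perp$ with subscripts for the projection onto the orthogonal complement of the span of the subscripts.
Under $\cH_O$, the matrix $Y_0=Y(\gamma_2,\dots,\gamma_p)$ has independent $\cN_k(0,\Sigma_0)$ rows and is independent of $y=Y\gamma_1$.

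Let $x=P_{\cX}y/\|P_{\cX}y\|$.
Let $\tilde L$ be the statistic \eqref{LU} for the single explanatory variable $x$, that is, with $S_E$ replaced by $\tilde S=Y'P_x^\perp Y$.
Define
\[
L_1=\log\frac{|Y_0'P_y^\perp Y_0|}{|Y_0'P_{x,y}^\perp Y_0|},\qquad
L_2=\log\frac{|Y_0'P_{x,y}^\perp Y_0|}{|Y_0'P_{\cX,y}^\perp Y_0|}.
\]

\begin{lemma}\label{lem:red}
Under $\cH_O$, it holds that
\[
\sup_t\{\Pb(L_U>t)-\Pb(R_U>t)\}\le\sup_t\{\Pb(\tilde L>t)-\Pb(L_1>t)\}.
\]
\end{lemma}

\begin{proof}
The matrix $\tilde S-S_E$ is nonnegative definite.
Since $P_x^\perp y=P_{\cX}^\perp y$, we also have $|\tilde S|/|S_E|=e^{L_2}$.
Hence \eqref{LU} gives $L_U\le\tilde L+L_2$.

Given $y$, the sum $L_1+L_2$ is distributed as $R_U$, and $(\tilde L,L_1)$ is a function of $Y_0'x$, $Y_0'y$ and $Y_0'P_{x,y}^\perp Y_0$.
A Wilks ratio $|W|/|W+H|$ is independent of $W+H$, so $L_2$ is conditionally independent of these three quantities.
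Its conditional law does not depend on $y$.
Thus $L_2$ is independent of $(\tilde L,L_1)$, and conditioning on $L_2$ proves the lemma.
\end{proof}

In the next three lemmas, we condition on $y$ and on the eigenvalues of $Y_0'Y_0$.
Multiplying $Y$ by a scalar changes neither $\tilde L$ nor $L_1$, so we normalize $\|y\|=1$.
Write
\[
x=sy+cv,\qquad s=\sin\varphi,\quad c=\cos\varphi,\quad 0<\varphi<\pi/2,
\]
where $v$ is a unit vector orthogonal to $y$.
Then $c=\|P_{\cX}^\perp y\|$.
Put
\[
K_0=Y_0Y_0'=\sum_{j=1}^kd_ju_ju_j',\qquad K=YY'=K_0+yy',\qquad \kappa=k/N .
\]
The remaining randomness is in $(u_1,\dots,u_k)$, which is a uniformly distributed orthonormal frame.
We suppose that, for a constant $D\ge1$,
\begin{equation}\label{cond}
0<d_j\le D\min\{1,c^2/\kappa\},\qquad j=1,\dots,k .
\end{equation}
The constants in $\lesssim$ and $O(\cdot)$ in Lemmas~\ref{lem:root} and~\ref{lem:Q} depend only on $D$.

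Set $d_j=0$ for $k<j\le N$, and let $\langle\cdot\rangle$ denote the average over $j=1,\dots,N$.
For $\ell>0$, define
\[
\zeta=\ell e^{i\varphi},\qquad f_j=\frac{d_j}{d_j-\zeta},\qquad
h=h(\ell)=\frac1{1-\langle f\rangle},\qquad
\rho^2=|h|^2\bigl(\langle|f|^2\rangle-|\langle f\rangle|^2\bigr).
\]
The equation for $\ell$ in the following lemma is a complex counterpart of the equation that locates the outlier of a rank-one perturbation of a random matrix \citep{BN11}.

\begin{lemma}\label{lem:root}
There is an $\ell$ with $c\lesssim\ell\lesssim1$ such that $\ell h=c+i\tau$ for some $\tau>0$.
With $\beta=s+\tau$, it holds that $\langle d\,|h(1-f)|^2\rangle=\tau/s$ and
\begin{equation}\label{est}
\frac\tau\beta\le Dc^2,\qquad \rho^2\lesssim\frac\beta s,\qquad
\rho^2\lesssim\frac{\tau}{s\kappa},\qquad s^2\rho^2\le|h|^2\kappa .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Delta=\diag(d_1,\dots,d_k)$ and $a=(\sqrt{d_j/N})_{j\le k}$.
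The matrix $\Delta-aa'$ is positive definite, because $a'\Delta^{-1}a=\kappa<1$.
The Sherman--Morrison formula gives
\begin{equation}\label{stielt}
h=1+a'(\Delta-aa'-\zeta I)^{-1}a=1+\int\frac{\sigma(dr)}{r-\zeta},
\end{equation}
where $\sigma$ is a finitely supported positive measure on $(0,D]$ of mass $\langle d\rangle\le Dc^2$.
Thus $\ell\re h(\ell)$ tends to $0$ as $\ell\to0$ and to $\infty$ as $\ell\to\infty$.
Let $\ell$ be the largest solution of $\ell\re h(\ell)=c$.
If $\ell\ge2D$, then $|r-\zeta|\ge\ell/2$ in \eqref{stielt}, and so $c\ge\ell-2D$.
Hence $\ell\le1+2D$.

Suppose that $\ell<c/2$, and let $l\in[c/2,c]$.
Since $\re h(t)\ge c/t$ for $t\ge\ell$, we have
\begin{align*}
c\log\frac c{2\ell}-c&\le\int_\ell^l\{\re h(t)-1\}\,dt
=\int\re\Bigl\{e^{-i\varphi}\log\frac{r-\ell e^{i\varphi}}{r-le^{i\varphi}}\Bigr\}\sigma(dr)\\
&\le\int\Bigl\{\pi+\log\Bigl(1+\frac c{|r-l|}\Bigr)\Bigr\}\sigma(dr).
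\end{align*}
The average of the last integrand over $l\in[c/2,c]$ is less than $6$ for every $r$.
Therefore $\log\{c/(2\ell)\}\le1+6D$, which proves $c\lesssim\ell$.

From \eqref{stielt} and $|r-\zeta|\ge\ell s$, we get $0<\tau\le Dc^2/s$.
Hence $\tau/\beta\le Dc^2/(s^2+Dc^2)\le Dc^2$.
Direct calculation gives
\[
d_j|1-f_j|^2=\frac\ell s\im f_j,\qquad
s|1-f_j|^2=-\im\{e^{-i\varphi}(1-f_j)\},\qquad
|f_j|^2=\frac{d_j}{\ell s}\im f_j ,
\]
and $|h|^2\im\langle f\rangle=\im h=\tau/\ell$.
Averaging the first identity gives $\langle d\,|h(1-f)|^2\rangle=\tau/s$.
The second gives
\[
\rho^2\le|h|^2\langle|1-f|^2\rangle=\frac{\im(e^{i\varphi}h)}s=\frac{c\beta}{\ell s}\lesssim\frac\beta s .
\]
The third and \eqref{cond} give $\rho^2\le\tau\max_jd_j/(\ell^2s)\lesssim\tau/(s\kappa)$.
Finally, $|d_j-\zeta|\ge d_js$ implies $|f_j|\le1/s$, which yields the last bound in \eqref{est}.
\end{proof}

Fix this $\ell$, and consider the quadratic form
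\[
Q(w)=\ell^2\|w\|^2+\|P_x^\perp Kw\|^2-2\ell c\,w'Kw,\qquad w\in\mathbb{R}^N .
\]
If $w'Kw>0$, the direction $\gamma=Y'w/\|Y'w\|$ satisfies $\gamma'\tilde S\gamma=\|P_x^\perp Kw\|^2/w'Kw$ and $\gamma'S_T^{-1}\gamma\le\|w\|^2/w'Kw$.
Moreover, $|S_T|/|\tilde S|=e^{L_1}/c^2$.
Using $\log t\le t-1$ and the inequality of arithmetic and geometric means, we obtain
\begin{equation}\label{key}
\tilde L-L_1\le2\log\frac{\|w\|\,\|P_x^\perp Kw\|}{c\,w'Kw}\le\frac{Q(w)}{\ell c\,w'Kw}.
\end{equation}
In particular, $\tilde L\le L_1$ whenever $Q$ takes a negative value.

From now on, let
\[
z=y+iv,\qquad \psi=h\zeta(\zeta I-K_0)^{-1}z=h\Bigl(I-\sum_jf_ju_ju_j'\Bigr)z,\qquad w=\re\psi .
\]
A prime denotes transposition without conjugation.
Define $\delta_1$ and $\delta_2$ by $y'\psi=1+\delta_1$ and $v'\psi=i(1+\delta_2)$, and put $\delta=|\delta_1|+|\delta_2|$ and $z_j=u_j'z$.
Since $z'z=0$,
\begin{equation}\label{dminus}
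\delta_2-\delta_1=-z'\psi=h\sum_{j=1}^kf_jz_j^2 .
\end{equation}

\begin{lemma}\label{lem:Q}
It holds that
\begin{equation}\label{Q1}
\frac{Q(w)}{\ell c}\le\frac\tau c\im(\delta_1+\delta_2)+\beta\im\{e^{i\varphi}(\delta_2-\delta_1)\}+O(\delta^2).
\end{equation}
Moreover, for every $\theta>0$,
\begin{equation}\label{Q2}
Q(w+\theta v)=Q(w)-2\theta\ell\tau+O(\theta\delta+\theta^2).
\end{equation}
\end{lemma}

\begin{proof}
Put $\tilde w=\re(e^{i\varphi}\psi)$ and $\epsilon=\re\delta_1$.
The choice of $\ell$ means that $\zeta h=1+i\beta e^{i\varphi}$, and hence
\begin{equation}\label{res}
K_0\psi=\zeta\psi-\zeta hz=\zeta\psi-(1+i\beta e^{i\varphi})z .
\end{equation}
Since $\re(ie^{i\varphi}z)=-x$ and $y'w=1+\epsilon$, taking real parts gives
\[
Kw=\ell\tilde w+\beta x+\epsilon y .
\]
Let $x_\perp=cy-sv$, so that $P_x^\perp y=cx_\perp$.
The definitions of $\delta_1$ and $\delta_2$ give
\[
x'w=s+s\re\delta_1-c\im\delta_2,\qquad |x'\tilde w|\le\delta,\qquad |x_\perp'\tilde w-1|\le\delta .
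\]
We have $\|P_x^\perp Kw\|\le\|\ell\tilde w+\epsilon cx_\perp\|$ and $\|w\|^2+\|\tilde w\|^2-2c\,w'\tilde w=s^2\|\psi\|^2$.
Therefore
\begin{equation}\label{Q3}
Q(w)\le\ell^2s^2\|\psi\|^2-2\ell c\beta\,x'w+2\ell c\epsilon(x_\perp'\tilde w-1-\epsilon)+c^2\epsilon^2 .
\end{equation}
The last two terms are $O(\ell c\delta^2)$, because $c\lesssim\ell$.

Put $\delta_+=\delta_1+\delta_2$, so that $\bar z'\psi=2+\delta_+$.
Since $\bar\psi'K_0\psi$ is real, \eqref{res} implies
\[
\ell s\|\psi\|^2=\im\{(1+i\beta e^{i\varphi})(2+\bar\delta_+)\}
=2\beta c+\beta c\re\delta_++(\beta s-1)\im\delta_+ .
\]
Using $\beta-s=\tau$, we find that the constant terms cancel and
\[
\ell s^2\|\psi\|^2-2c\beta\,x'w
=\tau\im\delta_++\beta c\{s\re(\delta_2-\delta_1)+c\im(\delta_2-\delta_1)\}.
\]
Substituting this in \eqref{Q3} proves \eqref{Q1}.

For \eqref{Q2}, note that $\ell$ and the operator norm of $K$ are $O(1)$, so $Q(v)=O(1)$.
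We have $v'w=O(\delta)$, $v'K=v'K_0$, and $\|P_x^\perp Kw-\ell\tilde w\|=O(\delta)$.
By \eqref{res}, $v'K_0\psi=i\zeta(1-h)+O(\delta)$.
Thus the coefficient of $2\theta$ in $Q(w+\theta v)$ is
\[
v'(\ell^2w+KP_x^\perp Kw-2\ell cKw)=\ell\re\{(e^{i\varphi}-2c)\,i\zeta(1-h)\}+O(\delta)=-\ell\tau+O(\delta),
\]
where we used $(e^{i\varphi}-2c)\zeta=-\ell$.
\end{proof}

\begin{lemma}\label{lem:lim}
Consider any sequence of values of $(N,k,\varphi,d_1,\dots,d_k)$ with $k\to\infty$ and $k\le N-2$ that satisfies \eqref{cond} with a fixed $D$.
Then
\[
\limsup\ \sup_t\{\Pb(\tilde L>t)-\Pb(L_1>t)\}\le0 .
\]
\end{lemma}

\begin{proof}
The matrix $A=h(I-\sum_jf_ju_ju_j')-I$ has trace zero, and its law is invariant under orthogonal conjugation.
The fourth moments of a uniform orthonormal frame show that $y'Ay$, $v'Av$ and $y'Av$ have mean square at most $2\rho^2/N$.
Since $\delta_1=y'Az$ and $i\delta_2=v'Az$, it follows that
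\begin{equation}\label{dsize}
\delta=O_P(\rho/\sqrt N).
\end{equation}
Next, $u_j'w=\re\{h(1-f_j)z_j\}$ is distributed as $|h(1-f_j)|\,u_1'y$.
By Lemma~\ref{lem:root},
\begin{equation}\label{den}
w'Kw=(1+\re\delta_1)^2+(\tau/s)\,\Xi ,
\end{equation}
where $\Xi$ is a convex combination of variables each distributed as $N(u_1'y)^2$.
In particular, $\Xi$ has mean one.
If $\Xi\le\eta$, then at least half of the weight is carried by terms not exceeding $2\eta$.
Markov's inequality thus gives $\Pb(\Xi\le\eta)\le2\Pb(N(u_1'y)^2\le2\eta)$, and so $1/\Xi=O_P(1)$.
When $\tau\le s$, \eqref{est} and \eqref{dsize} give $\delta=O_P(N^{-1/2})$.
Using the first term of \eqref{den} in that case and the second otherwise, we obtain
\begin{equation}\label{den2}
1/(w'Kw)=O_P(s/\beta).
\end{equation}
By passing to subsequences, it suffices to treat three cases.

\emph{Case 1: $s^2\rho^2/\kappa\to0$.}
By \eqref{est}, $\tau/(c\beta)\le(D\tau/\beta)^{1/2}\le D^{1/2}$.
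Combining \eqref{key}, \eqref{Q1}, \eqref{dsize} and \eqref{den2}, we get
\[
(\tilde L-L_1)_+=O_P\Bigl(\frac{s\rho}{\sqrt N}+\frac{s\rho^2}{\beta N}\Bigr)=o_P\Bigl(\frac{\sqrt k}N\Bigr).
\]
The variable $L_1$ is distributed as $\log(1+U_1/U_2)$ with independent $U_1\sim\chi^2_k$ and $U_2\sim\chi^2_{N-k-1}$.
Its derivative with respect to $\log U_1$ is $U_1/(U_1+U_2)$, which increases in $U_1$ and is at least $\kappa/2$ with probability tending to one.
By Stirling's inequality, the density of $\log U_1$ is at most $\sqrt k$.
Hence $L_1$ falls in any given interval of length $\eta\sqrt k/N$ with probability at most $2\eta+o(1)$, uniformly over the interval.
This proves the assertion in Case 1.

\emph{Case 2: $s^2\rho^2/\kappa$ and $\tau/s$ are both bounded away from zero.}
Then $\beta=O(\tau)$.
By \eqref{est}, $c$ is bounded away from zero, and so is $\ell$.
Also $\kappa=O(s^2\rho^2)=O(s\tau)$, whence
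\[
\frac{\delta^2}{\tau^2}=O_P\Bigl(\frac1{Ns\tau}\Bigr)=O_P\Bigl(\frac1k\Bigr).
\]
Take $\theta=\eta\tau$ with a constant $\eta>0$.
Lemma~\ref{lem:Q} gives
\[
Q(w+\eta\tau v)\le\tau^2\{-2\eta\ell+O(\eta^2)+o_P(1)\}.
\]
For small $\eta$, this is negative with probability tending to one.
Thus $\Pb(\tilde L\le L_1)\to1$.

\emph{Case 3: $s^2\rho^2/\kappa$ is bounded away from zero and $\tau/s\to0$.}
By \eqref{est}, $\kappa^2=O(\tau/s)\to0$, $\rho=O(1)$, and $\tau/(cs)\to0$.
The Cauchy--Schwarz inequality gives $|\langle f\rangle|^2\le\kappa\langle|f|^2\rangle$, and so
\[
|h-1|^2=|h\langle f\rangle|^2\le\frac{\kappa\rho^2}{1-\kappa}\to0 .
\]
Now \eqref{est}, \eqref{dsize} and \eqref{den} show that $s\delta=O_P(\sqrt k/N)$, $\delta^2=O_P(1/N)$, and $w'Kw=1+o_P(1)$.
Therefore \eqref{key}, \eqref{dminus} and \eqref{Q1} yield
\begin{equation}\label{c3}
\tilde L\le L_1+\sum_{j=1}^ks\im(e^{i\varphi}f_jz_j^2)+o_P(\sqrt k/N).
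\end{equation}
Write $z_j=b_j+ia_j$, with $a,b\in\mathbb{R}^k$.
Then $\|a\|^2$ and $\|b\|^2$ are $\kappa+O_P(\sqrt k/N)$, and $a'b=O_P(\sqrt k/N)$.
Hence
\begin{equation}\label{L1exp}
L_1=-\log\Bigl\{1-\|a\|^2-\frac{(a'b)^2}{1-\|b\|^2}\Bigr\}
=-\log(1-\kappa)-\kappa+\|a\|^2+o_P(\sqrt k/N).
\end{equation}
The number
\[
1+2ise^{i\varphi}f_j=\frac{\ell-d_je^{i\varphi}}{\ell-d_je^{-i\varphi}}
\]
has modulus one, so it equals $e^{2i\vartheta_j}$ for a non-random angle $\vartheta_j$.
Consequently,
\[
a_j^2+s\im(e^{i\varphi}f_jz_j^2)=\tfrac12\{|z_j|^2-\re(e^{2i\vartheta_j}z_j^2)\}=(a_j\cos\vartheta_j+b_j\sin\vartheta_j)^2 .
\]
The pairs $(a_j,b_j)$ are distributed as the first $k$ rows of $G(G'G)^{-1/2}$, where $G$ is an $N\times2$ standard Gaussian matrix.
Since $G'G/N=I_2+O_P(N^{-1/2})$, we have, for any non-random angles,
\[
N\sum_{j=1}^k(a_j\cos\vartheta_j+b_j\sin\vartheta_j)^2=\chi^2_k+O_P(k/\sqrt N)=\chi^2_k+o_P(\sqrt k).
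\]
By \eqref{c3} and \eqref{L1exp}, $N\{\tilde L+\log(1-\kappa)\}/\sqrt{2k}$ is bounded above by a variable that converges in distribution to $\cN(0,1)$.
Taking all angles equal to zero shows that $N\{L_1+\log(1-\kappa)\}/\sqrt{2k}$ has this same limit.
This completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound is part of Theorem~\ref{thm:finite}.
Suppose that the upper bound fails.
By Lemma~\ref{lem:red}, there are then $\eta>0$ and a sequence of models in $\cH_O$ and thresholds $t$, with $n\to\infty$, such that
\begin{equation}\label{contra}
\Pb(\tilde L>t)-\Pb(L_1>t)\ge\eta .
\end{equation}
We may assume that $k$ is constant or that $k\to\infty$.

Let $k$ be constant.
By Remark~\ref{rem:cond}, $\tilde L$ is stochastically at most the variable $\bar R_U$ for $q=1$, while $L_1$ is distributed as $R_U$ for $q=1$.
Theorem~\ref{thm:fixed} then contradicts \eqref{contra}.

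Let $k\to\infty$.
Before the normalization of $y$, the squared operator norm of $Y_0$ is $O_P(\lambda_1N)$, because $\lambda_2<\lambda_1$ and $k<N$.
Moreover, $\|y\|^2/\lambda_1$ is stochastically at least $\chi^2_N$, and $\|P_{\cX}^\perp y\|^2/\lambda_1\sim\chi^2_m$ with $m>k$.
Hence
\[
\max_jd_j=O_P(1),\qquad \max_jd_j/c^2=O_P(N/m)=O_P(1/\kappa).
\]
We can therefore choose $D$ so that \eqref{cond} holds with probability at least $1-\eta/2$ along the sequence.
For each member of the sequence, there is then a value of $(y,d_1,\dots,d_k)$ satisfying \eqref{cond} at which the conditional version of the difference in \eqref{contra} is at least $\eta/4$.
This contradicts Lemma~\ref{lem:lim}.
\end{proof}

\begin{remark}
For $q=1$, the resulting test refers $(n-p-1)(e^{L_U}-1)/(p-1)$ to the $F_{p-1,n-p-1}$ distribution.
More generally, Theorem~\ref{thm:main} shows that a sequence of critical values has asymptotically correct size for $L_U$ if and only if it does for Wilks' lambda.
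The range of validity of the chi-squared approximation, and of the Bartlett correction for $\Lambda_{k,q,m-1}$, is thus the same as for a linear hypothesis.
\end{remark}

\section{A test of the allometric hypothesis}\label{sec:6}

The statistic $L_U$ is not designed to detect a regression along a minor eigenvector, while $L_O$ needs a larger critical value.
We therefore spend a vanishing part of the level on $L_O$.

Fix a level $\alpha_0\in(0,1)$.
Let $r_n$ be the upper $\alpha_0$ quantile of $-\log\Lambda_{k,q,m-1}$, let $\bar r_n$ be the upper $\alpha_0(1-1/n)$ quantile of $\bar R_U$, and let $o_n$ be the upper $\alpha_0/n$ quantile of $\bar R_O$.
Define
\[
\phi_n=1\{L_U>r_n\ \mbox{or}\ L_O>o_n\},\qquad
\bar\phi_n=1\{L_U>\bar r_n\ \mbox{or}\ L_O>o_n\}.
\]

\begin{theorem}\label{thm:test}
For all $p+q<n$, the size of $\bar\phi_n$ under $\cH_O$ is at most $\alpha_0$, and the size of $\phi_n$ lies in $[\alpha_0,\ \alpha_0+\varepsilon_n+\alpha_0/n]$.
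Suppose further that $p$ and $q$ are fixed, that $n^{-1}X'X$ has a positive-definite limit, and that the true parameters $(B_n,\Sigma_n)$ converge to $(B,\Sigma)$ with $\Sigma$ positive definite.
Then the following hold.
\begin{itemize}
\item[(i)] If $(B,\Sigma)$ is outside the closure of $\cH_O$, the power of both tests tends to one.
\item[(ii)] If $(B,\Sigma)\in\cH_O$, $B\neq0$, and $(B_n,\Sigma_n)-(B,\Sigma)=O(n^{-1/2})$, then, with probability tending to one, both tests agree with the classical test that refers $nL_O$ to $\chi^2_\nu$.
\end{itemize}
\end{theorem}

\begin{proof}
The statements on size follow from Theorems~\ref{thm:finite} and~\ref{thm:main} and the union bound.

Let $p$ and $q$ be fixed.
By Theorem~\ref{thm:fixed}, $nr_n$ and $n\bar r_n$ tend to the upper $\alpha_0$ quantile of $\chi^2_\nu$, and $no_n\to\infty$.
Moreover, $\bar R_O\le J(W_0,n)+J(W,nI)+\tr(H)/n$, which exceeds any positive constant with exponentially small probability.
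Hence $o_n\to0$.
The pair $(Z/\sqrt n,S_E/n)$ converges in probability.
By \eqref{LR}, if $\cD(M,\Psi)\to0$ along a sequence of candidates, then $(M/\sqrt n,\Psi/n)$ has the same limit.

In (i), this limit is outside the closure of $\cH_O$.
Thus $L_O$ exceeds a positive constant with probability tending to one, and both tests reject.

In (ii), substituting $(B,\Sigma)$ in \eqref{LR} gives $nL_U\le nL_O=O_P(1)$, so $\Pb(L_O>o_n)\to0$.
The maximum likelihood estimator under $\cH_U$ is consistent by the observation above.
Since $B\ne0$, its direction converges to $\gamma_1$ up to sign, and the corresponding eigenvalue converges to the simple largest eigenvalue $\lambda_1$.
Therefore $\Pb(L_U=L_O)\to1$.
Near $(B,\Sigma)$, the set $\cH_O$ is a smooth manifold of codimension $\nu$, so $nL_O$ has noncentral $\chi^2_\nu$ limits along subsequences.
These laws are continuous, and hence the differences between the critical values are negligible.
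\end{proof}

\section{Concluding remarks}\label{sec:7}

We studied likelihood ratio tests of the multivariate allometric regression model without assuming that the principal direction can be estimated.
For the unordered statistic, Wilks' lambda is asymptotically least favourable in every dimension in which the statistic exists.
For the ordered statistic, the least favourable limit in fixed dimension is strictly larger than the chi-squared law.
The test $\phi_n$ has asymptotically exact size uniformly in the dimension, and $\bar\phi_n$ has guaranteed level in every sample.
Neither loses local power in the classical regime.
We suggest $\phi_n$ when $p$ is large, since $\bar\phi_n$ is then conservative.

Three questions remain open.
First, we have proved that the lower bound in \eqref{sandwich} is an equality at finite $n$ only for $p=2$.
We conjecture that Theorem~\ref{thm:main} holds with $\varepsilon_n=0$; the present proof gives no rate for $\varepsilon_n$.
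Second, for the ordered statistic in growing dimension we have only the two bounds in \eqref{sandwich}.
Third, the case $p+q\ge n$ requires a different statistic, because the unrestricted likelihood is then unbounded.

\begin{thebibliography}{99}

\bibitem[Akopyan and Karasev(2020)]{AK20}
Akopyan, A. and Karasev, R. (2020).
Gromov's waist of non-radial Gaussian measures and radial non-Gaussian measures.
In \emph{Geometric Aspects of Functional Analysis}. Springer. arXiv:1808.07350.

\bibitem[Anderson(2003)]{A03}
Anderson, T. W. (2003).
\emph{An Introduction to Multivariate Statistical Analysis}, 3rd ed. Wiley.

\bibitem[Andrews and Mikusheva(2016)]{AM16}
Andrews, I. and Mikusheva, A. (2016).
A geometric approach to nonlinear econometric models.
\emph{Econometrica} 84, 1249--1264.

\bibitem[Bartoletti et al.(1999)]{BFN99}
Bartoletti, S., Flury, B. D. and Nel, D. G. (1999).
Allometric extension.
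\emph{Biometrics} 55, 1210--1214.

\bibitem[Benaych-Georges and Nadakuditi(2011)]{BN11}
Benaych-Georges, F. and Nadakuditi, R. R. (2011).
The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices.
\emph{Adv. Math.} 227, 494--521.

\bibitem[Cook et al.(2010)]{CLC10}
Cook, R. D., Li, B. and Chiaromonte, F. (2010).
Envelope models for parsimonious and efficient multivariate linear regression.
\emph{Statist. Sinica} 20, 927--960.

\bibitem[Drton(2009)]{D09}
Drton, M. (2009).
Likelihood ratio tests and singularities.
\emph{Ann. Statist.} 37, 979--1012.

\bibitem[Gromov(2003)]{G03}
Gromov, M. (2003).
Isoperimetry of waists and concentration of maps.
\emph{Geom. Funct. Anal.} 13, 178--215.

\bibitem[Guggenberger et al.(2012)]{GKMC12}
Guggenberger, P., Kleibergen, F., Mavroeidis, S. and Chen, L. (2012).
On the asymptotic sizes of subset Anderson--Rubin and Lagrange multiplier tests in linear instrumental variables regression.
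\emph{Econometrica} 80, 2649--2666.

\bibitem[Paindaveine et al.(2020)]{PRV20}
Paindaveine, D., Remy, J. and Verdebout, T. (2020).
Testing for principal component directions under weak identifiability.
\emph{Ann. Statist.} 48, 324--345.

\bibitem[Schott(1984)]{S84}
Schott, J. R. (1984).
Optimal bounds for the distributions of some test criteria for tests of dimensionality.
\emph{Biometrika} 71, 561--567.

\bibitem[Schott(2017)]{S17}
Schott, J. R. (2017).
Work on likelihood ratio and score tests for the allometric regression model, cited here as described in Tsukuda and Matsuura (2026, Section 1).

\bibitem[Tarpey and Ivey(2006)]{TI06}
Tarpey, T. and Ivey, C. T. (2006).
Allometric extension for multivariate regression models.
\emph{J. Data Sci.} 4, 479--495.

\bibitem[Tsukuda and Matsuura(2023)]{TM23}
Tsukuda, K. and Matsuura, S. (2023).
High-dimensional hypothesis testing for allometric extension model.
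\emph{J. Multivariate Anal.} 197, 105208.

\bibitem[Tsukuda and Matsuura(2025)]{TM25}
Tsukuda, K. and Matsuura, S. (2025).
Estimators for multivariate allometric regression model.
Preprint version: arXiv:2402.11219.

\bibitem[Tsukuda and Matsuura(2026)]{TM26}
Tsukuda, K. and Matsuura, S. (2026).
Hybrid principal component analysis in multivariate allometric regression.
arXiv:2606.30994.

\end{thebibliography}

\end{document}
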